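# A Short Correctness Proof for the Guarded and Disjunctive Guarded Saturations

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarded tuple-generating dependencies (GTGDs) and their disjunctive extension (DisGTGDs) are rule languages with decidable query answering. Kappelmann (2019) gave resolution-based algorithms that rewrite a finite set of such rules, without constants or equality, into Datalog and disjunctive Datalog respectively. The rewritings preserve the answers to quantifier-free unions of conjunctive queries. His completeness proof brings chase proofs into a one-pass normal form and then simulates them. We give a short, self-contained proof for the same two algorithms, with the same complexity bounds. We show that a finite model of the rewriting can be given witnesses for any one application of an existential rule, while remaining a model of the rewriting and gaining no fact over its old elements. For each algorithm, this takes one maximal choice and one application of the inference rule. In the disjunctive case, the argument also shows why no factoring rule is needed.

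## 1 Introduction

### 1.1 Motivation

Query answering under tuple-generating dependencies is undecidable in general, but decidable when the dependencies are guarded (Calì et al., 2013). One approach is to eliminate the existential quantifiers in advance and pass the resulting program to a Datalog engine. The *guarded saturation* and the *disjunctive guarded saturation* of Kappelmann (2019) do this by closing the dependencies under a single inference rule. Their soundness and termination are routine. The difficult part is completeness, and two methods are in use for algorithms of this kind:

- One can rearrange a chase proof until the derived rules can simulate it (Kappelmann, 2019; Benedikt et al., 2022). This involves repeatedly copying and replaying parts of the proof. With disjunction, each replay also creates new branches.
- One can appeal to a general completeness theorem for refinements of resolution (Ganzinger and de Nivelle, 1999; Hustadt et al., 2007). That theorem then carries the difficulty. It also concerns calculi with factoring, which the disjunctive guarded saturation lacks.

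Our aim is a direct proof that needs neither method.

### 1.2 Contributions

We reprove the main results of Kappelmann (2019, Sections 4.4 and 5.2) for the algorithms as defined there. As in that work, $\Sigma$ is a finite set of rules without constants or equality, and queries are quantifier-free unions of conjunctive queries. Arities and the number of head atoms are unrestricted.

- For GTGDs, the guarded saturation has the same answers as $\Sigma$ on every database. It decides query answering in PTIME for fixed $\Sigma$, in EXPTIME for bounded arity, and in 2EXPTIME in general (Theorem 4.5).
- For DisGTGDs, the disjunctive guarded saturation has the same answers as $\Sigma$ for all databases and queries that avoid its auxiliary relation symbols. It decides query answering in coNP, hence in EXPTIME, for fixed $\Sigma$, and in 2EXPTIME in general (Theorem 5.7).

Instead of translating proofs from $\Sigma$ into proofs from the rewriting, we extend countermodels of the rewriting to countermodels of $\Sigma$. Every intermediate instance is again a model of the rewriting, so each step can ignore all earlier ones. The only result we import is the unification theorem. The argument builds on ideas of Bárány et al. (2018), Eiter et al. (2012) and Robinson (1965b), as detailed in Section 7.1.

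### 1.3 Outline

Section 2 fixes the setting, and Section 3 reduces completeness to a property of a single step. Sections 4 and 5 establish this property for GTGDs and DisGTGDs. Section 6 compares the proof with the earlier ones, and Section 7 discusses related work.

## 2 Preliminaries

### 2.1 Dependencies and Unification

Relation symbols have positive arity. A *fact* is an atom whose arguments are constants, an *instance* is a set of facts, and a *database* is a finite instance. We write $\mathsf{consts}(M)$ for the constants occurring in $M$. Substitutions are written on the right, so $\theta\delta$ means first $\theta$, then $\delta$.

A *disjunctive tuple-generating dependency* (DisTGD) is a universally closed rule

$$\beta(\vec x)\to\bigvee_i\exists\vec y_i\,\eta_i(\vec x,\vec y_i).$$

Here $\beta$ and the $\eta_i$ are non-empty conjunctions of relational atoms, treated as sets, whose arguments are variables. The tuple $\vec x$ lists the variables of the *body* $\beta$, and every variable of $\vec y_i$ occurs in $\eta_i$. The rule is a *TGD* if it has one disjunct, and *full* if it has no existential variables. It is *guarded* (a GTGD or DisGTGD) if some body atom, a *guard*, contains all of $\vec x$. Input sets of rules are finite. We identify rules that differ by a renaming of variables.

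A *trigger* for such a rule in $M$ is a substitution $h$ on $\vec x$ with $\beta h\subseteq M$. It is *satisfied* in $M'\supseteq M$ if some extension of $h$ maps some $\eta_i$ into $M'$. An instance is a model of a rule exactly when it satisfies all its triggers for that rule.

We use the unification theorem (Robinson, 1965a): if finitely many pairs of atoms have a simultaneous unifier, then they have a *most general unifier* (mgu) $\theta$, meaning that every unifier has the form $\theta\delta$. The mgu is unique up to renaming and introduces no new constant or function symbols. It can be computed in linear time (Paterson and Wegman, 1976).

### 2.2 Problem Statement

A *query* over a database $\mathcal D$ is a disjunction of conjunctions of facts over $\mathsf{consts}(\mathcal D)$. This is a quantifier-free union of conjunctive queries with a candidate answer substituted for its variables. The *Quantifier-Free Query Answering Problem* asks whether $\mathcal D,\Sigma\models Q$.

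**Definition 2.1 (Atomic rewriting).** A set $\Sigma'$ is *sound* for $\Sigma$ if $\mathcal D,\Sigma'\models Q$ implies $\mathcal D,\Sigma\models Q$ for all $\mathcal D$ and $Q$. It is *complete* if the converse implication holds. An *atomic rewriting* of $\Sigma$ is a finite, sound and complete set of full rules. Auxiliary relation symbols introduced by a normal form are understood not to occur in $\mathcal D$ or $Q$.

### 2.3 Decision Procedures for Atomic Rewritings

The following two facts about full rules are standard.

**Lemma 2.2.** *Let $\Sigma'$ be a finite set of full DisTGDs. Then $\mathcal D,\Sigma'\not\models Q$ if and only if there is a set $X$ of facts, over $\mathsf{consts}(\mathcal D)$ and the relation symbols of $\Sigma'$, such that $\mathcal D\cup X$ satisfies $\Sigma'$ but not $Q$.*

*Proof.* Such an instance is a countermodel. Conversely, given a countermodel, let $X$ consist of all facts of the stated form that are true in it. Then $\mathcal D\cup X$ satisfies $\Sigma'$ because the rules are full, and it falsifies $Q$ because $Q$ is positive. ∎

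**Lemma 2.3.** *Let $\Sigma'$ be a finite set of full DisGTGDs with $n$ relation symbols of arity at most $a$, and let $d=|\mathsf{consts}(\mathcal D)|$. Then $\mathcal D,\Sigma'\models Q$ can be decided in time polynomial in $2^{nd^a}$ and the input size, and in coNP for fixed $\Sigma'$. For GTGDs, time polynomial in $d^a$ and the input size suffices.*

*Proof.* A full guarded rule has at most $a$ variables, hence at most $d^a$ ground instances over $\mathsf{consts}(\mathcal D)$. The sets $X$ of Lemma 2.2 are subsets of a set of at most $nd^a$ facts, so we can enumerate them or guess one. For GTGDs, we close $\mathcal D$ under the ground rules and evaluate $Q$. ∎

## 3 An Abstract Property for Completeness

Call $M'\supseteq M$ a *conservative extension* of $M$ if every fact of $M'\setminus M$ contains a constant outside $\mathsf{consts}(M)$. This relation is transitive.

**Definition 3.1 (Extension property).** A finite set $\Sigma'$ of full rules has the *extension property* for $\Sigma$ if the following holds. For every finite $M\models\Sigma'$ and every trigger in $M$ for a rule of $\Sigma$, there is a finite conservative extension $M'\models\Sigma'$ of $M$ in which the trigger is satisfied.

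**Proposition 3.2 (Completeness).** *If $\Sigma'$ has the extension property for $\Sigma$, then $\Sigma'$ is complete for $\Sigma$.*

*Proof.* Suppose $\mathcal D,\Sigma'\not\models Q$. By Lemma 2.2, some finite $M_0\supseteq\mathcal D$ satisfies $\Sigma'$ but not $Q$. Given a finite $M_k\models\Sigma'$, apply the extension property successively to the finitely many triggers for $\Sigma$ in $M_k$. This gives a finite conservative extension $M_{k+1}\models\Sigma'$ that satisfies all of them.

Every trigger for $\Sigma$ in $M_\infty=\bigcup_kM_k$ is a trigger in some $M_k$, so $M_\infty\models\mathcal D,\Sigma$. Since $M_\infty$ and $M_0$ have the same facts over $\mathsf{consts}(\mathcal D)$, we have $M_\infty\not\models Q$. ∎

## 4 Quantifier-Free Query Answering under GTGDs

In this section, $\Sigma$ is a set of GTGDs, each with at most $w$ variables, counting both universal and existential ones.

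### 4.1 The Guarded Saturation

A TGD is in *head normal form* if it is full or all its head atoms contain an existential variable. The operation $\mathsf{HNF}$ splits a TGD into two rules with the same body. The *non-full part* keeps the head atoms that contain an existential variable, and the *full part* keeps the others. A part with an empty head is omitted. This preserves logical equivalence.

**Definition 4.1 (Guarded saturation; Kappelmann, 2019).** The rule (EVOLVE) takes a non-full $\tau=\beta(\vec x)\to\exists\vec y\,\eta$ and a full $\tau'=\beta'\to\eta'$ with disjoint variables. Let $H_1,\dots,H_k\in\eta$ and $B'_1,\dots,B'_k\in\beta'$, where $k\ge1$. Let $\theta$ be an mgu of the pairs $(H_i,B'_i)$, with $\vec y$ treated as constants. The *existential variable check* (evc) requires that

- $\vec x\theta$ contains no variable of $\vec y$, and
- every $B'\in\beta'$ for which $B'\theta$ contains a variable of $\vec y$ is one of the $B'_i$.

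If the check succeeds, the rule derives $\mathsf{HNF}(\beta''\to\exists\vec y\,\eta'')$, where

$$\beta''=\bigl(\beta\cup(\beta'\setminus\{B'_1,\dots,B'_k\})\bigr)\theta,\qquad \eta''=(\eta\cup\eta')\theta.$$

The closure of $\mathsf{HNF}(\Sigma)$ under (EVOLVE) is $\mathsf{GSat}_\exists(\Sigma)$. Its full rules form $\mathsf{GSat}(\Sigma)$.

**Lemma 4.2.** *Every rule of $\mathsf{GSat}_\exists(\Sigma)$ is a GTGD in head normal form that has at most $w$ variables and is entailed by $\Sigma$. In particular, $\mathsf{GSat}(\Sigma)$ is finite and sound.*

*Proof.* The claim holds for $\mathsf{HNF}(\Sigma)$. Suppose it holds for the premises of an inference, and let $G$ and $G'$ be their guards. The atom $B'_1\theta=H_1\theta$ contains a variable of $\vec y$, hence so does $G'\theta$. By the evc, $G'=B'_i$ for some $i$. All variables of $\tau'\theta$ therefore occur in $H_i\theta$, and so lie in $\vec x\theta\cup\vec y$. Again by the evc, $\beta''$ avoids $\vec y$. Thus $G\theta$ guards the conclusions, which have no more variables than $\tau$.

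For entailment, suppose $\beta''$ holds under some assignment. Then $\tau$ supplies values for $\vec y$ that make $\eta\theta$ true. Now all of $\beta'\theta$ is true, and $\tau'$ gives $\eta'\theta$. ∎

### 4.2 Correctness

A small example shows how the witnesses should be chosen.

**Example 4.3.** From the rules

$$A(x)\to\exists y\,E(x,y),\qquad E(z_1,z_2)\wedge B(z_1)\to C(z_2),\qquad E(z_1,z_2)\wedge C(z_2)\to P(z_1),$$

the saturation derives $A(x)\wedge B(x)\to\exists y\,(E(x,y)\wedge C(y))$ and $A(x)\wedge B(x)\to P(x)$. The instance $\{A(c),B(c),P(c)\}$ satisfies the full rules. Adding only $E(c,y)$ violates one of them. Adding the larger derived head $\{E(c,y),C(y)\}$ violates none.

A maximal derived head works in general.

**Proposition 4.4.** *$\mathsf{GSat}(\Sigma)$ has the extension property for $\mathsf{HNF}(\Sigma)$.*

*Proof.* Let $M\models\mathsf{GSat}(\Sigma)$ be finite, and let $h_0$ be a trigger in $M$ for $\tau_0\in\mathsf{HNF}(\Sigma)$. If $\tau_0$ is full, take $M'=M$. Otherwise write $\tau_0=\beta_0\to\exists\vec y\,\eta_0$, and regard $\vec y$ as distinct constants not occurring in $M$.

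A *candidate* is a set $\eta h$, where $\tau=\beta(\vec x)\to\exists\vec y\,\eta$ belongs to $\mathsf{GSat}_\exists(\Sigma)$ and $h$ is a trigger for $\tau$ in $M$. There are finitely many candidates, and $\eta_0h_0$ is one of them. Choose an inclusion-maximal candidate $J=\eta h$ containing $\eta_0h_0$, and put

$$M'=M\cup J.$$

The given trigger is satisfied in $M'$. By head normal form, every fact of $J$ contains an element of $\vec y$, so the extension is conservative.

It remains to show $M'\models\mathsf{GSat}(\Sigma)$. Let $\tau'=\beta'\to\eta'$ be in $\mathsf{GSat}(\Sigma)$, renamed apart from $\tau$, and let $\beta'h'\subseteq M'$. Let $B'_1,\dots,B'_k$ be the body atoms that $h'$ maps into $J$. If $k=0$, then $\eta'h'\subseteq M$ because $M\models\tau'$. Otherwise choose $H_i\in\eta$ with $H_ih=B'_ih'$. Since $h\cup h'$ unifies these pairs, $h\cup h'=\theta\delta$ for an mgu $\theta$, where both $\theta$ and $\delta$ fix $\vec y$.

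The evc holds. Indeed, $\vec x\theta$ avoids $\vec y$ because $\vec x\theta\delta=\vec xh$ does. If $B'\theta$ contains an element of $\vec y$, then so does $B'h'$, which must therefore lie in $J$. So (EVOLVE) applies, and

$$\beta''\delta\subseteq M,\qquad \eta''\delta=J\cup\eta'h'.$$

Thus $\delta$ gives a trigger in $M$ for each part of the conclusion. It maps the head of the full part, if there is one, into $M$, because $M\models\mathsf{GSat}(\Sigma)$. The head of the non-full part contains $\eta\theta$, so its image is a candidate containing $J$. By maximality, that image is $J$. Hence $\eta'h'\subseteq M\cup J$. ∎

### 4.3 Complexity Analysis

**Theorem 4.5.** *For every finite set $\Sigma$ of GTGDs, $\mathsf{GSat}(\Sigma)$ is an atomic rewriting of $\Sigma$. It yields a decision procedure for the Quantifier-Free Query Answering Problem that runs in PTIME for fixed $\Sigma$, in EXPTIME for bounded arity, and in 2EXPTIME in general.*

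*Proof.* The first statement follows from Lemma 4.2 and Propositions 3.2 and 4.4.

Let $\Sigma$ have $n$ relation symbols of arity at most $a$. By Lemma 4.2, we can draw all universal variables from $x_1,\dots,x_w$ and all existential variables from $y_1,\dots,y_w$. There are then at most $s=n(2w)^a$ atoms and $2^{2s}$ rules. An inference is determined by its premises and one of at most $2^{s^2}$ sets of pairs $(H_i,B'_i)$. The closure can therefore be computed in time polynomial in $2^{s^2}$ and the size of $\Sigma$. The number $s$ is constant for fixed $\Sigma$, polynomial for bounded $a$, and at most exponential in general. Lemma 2.3 now gives the bounds. ∎

## 5 Quantifier-Free Query Answering under DisGTGDs

Now let $\Sigma$ be a set of DisGTGDs. We again recall the algorithm, determine the form of its rules, and verify the extension property.

### 5.1 The Disjunctive Guarded Saturation

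The *single head normal form* $\mathsf{SHNF}(\Sigma)$ replaces each head conjunction $\eta_i$ by an atom $R_i(\vec v_i)$, where $R_i$ is fresh and $\vec v_i$ lists the variables of $\eta_i$. It also adds the rule $R_i(\vec v_i)\to H$ for each $H\in\eta_i$. *Skolemisation* then replaces each existential variable by a term $f(\vec x)$, where $f$ is fresh and $\vec x$ lists all body variables of the rule. Call the result $\Sigma_{\mathsf{sk}}$.

Rules now have the form $\beta\to\eta$, where the set of atoms $\eta$ is read as a disjunction. An atom is *functional* if it contains a function symbol. A rule is *full* if it is function-free, and *non-full* if its body is function-free but its head is not. Derived rules may also have functional body atoms.

**Definition 5.1 (Disjunctive guarded saturation; Kappelmann, 2019).** The rule (D-EVOLVE) takes a non-full $\tau=\beta\to\eta$ and a rule $\tau'=\beta'\to\eta'$ with disjoint variables. Let $H\in\eta$ be functional, and let $B'\in\beta'$ be such that

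- (a) $\tau'$ is full and $B'$ is a guard, or
- (b) $B'$ is functional.

If $\theta$ is an mgu of $H$ and $B'$, the rule derives

$$\bigl(\beta\cup(\beta'\setminus\{B'\})\bigr)\theta\;\to\;\bigl((\eta\setminus\{H\})\cup\eta'\bigr)\theta.$$

The closure of $\Sigma_{\mathsf{sk}}$ under (D-EVOLVE) is $\mathsf{DGSat}_\exists(\Sigma)$. Its full rules form $\mathsf{DGSat}(\Sigma)$.

The original definition ends by taking "immediate full consequences". As every disjunct is a single atom, that operation returns exactly the full rules.

**Definition 5.2 (Templates and anchors).** Let $\rho\in\Sigma_{\mathsf{sk}}$ be non-full, with body variables $\vec x$. A *template* of $\rho$ is an atom, over the relation symbols of $\Sigma_{\mathsf{sk}}$, whose arguments are variables of $\vec x$ or Skolem terms $f(\vec x)$ of $\rho$. We write $A[\vec u]$ for the result of replacing $\vec x$ by $\vec u$ in a template $A$, and likewise for sets of templates.

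Let $\vec u$ be a tuple of variables, possibly with repetitions. A rule is *anchored at* $(\rho,\vec u)$ if all its atoms have the form $A[\vec u]$ for templates $A$ of $\rho$, and some function-free body atom contains all of $\vec u$.

In particular, $\rho$ is anchored at $(\rho,\vec x)$.

**Lemma 5.3.** *Consider a (D-EVOLVE) inference in which $\tau$ is anchored at $(\rho,\vec u)$. Assume in case (a) that $B'$ contains all variables of $\tau'$, and in case (b) that $\tau'$ is anchored at $(\rho',\vec v)$. Then $\vec u\theta$ consists of variables, and the conclusion is anchored at $(\rho,\vec u\theta)$. In case (b), moreover, $\rho'=\rho$ and $\vec v\theta=\vec u\theta$.*

*Consequently, every rule of $\mathsf{DGSat}_\exists(\Sigma)$ is anchored or is a full rule of $\Sigma_{\mathsf{sk}}$, and $\mathsf{DGSat}_\exists(\Sigma)$ is finite.*

*Proof.* Consider the variables of $\vec u$ and the terms $f(\vec u)$. Two distinct terms of this kind unify only if both are variables: distinct Skolem terms have different symbols, and each variable of $\vec u$ occurs inside every $f(\vec u)$.

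In case (a), write $H=R(t_1,\dots,t_k)$ and $B'=R(z_1,\dots,z_k)$. Unification sets $z_i:=t_i$ and solves $t_i=t_j$ whenever $z_i=z_j$. By the observation above, the non-trivial equations $t_i=t_j$ are between variables. So $\vec u\theta$ consists of variables, and $\theta$ sends each variable of $\tau'$ to some $t_i\theta$.

In case (b), some argument position holds a Skolem term in both $H$ and $B'$. Otherwise we would have $v_i\theta=f(\vec u\theta)$ and $u_j\theta=f'(\vec v\theta)$ for some $i,j,f,f'$, making each of $v_i\theta$ and $u_j\theta$ a proper subterm of the other. The two Skolem symbols at the shared position agree, so $\rho'=\rho$ and every unifier equates $\vec u$ with $\vec v$. Unify these two tuples first, which only identifies variables. By the observation, applied to the resulting tuple, the remaining non-trivial equations are also between variables.

In both cases, all atoms of $\tau\theta$ and $\tau'\theta$ have the form $A[\vec u\theta]$. The conclusion retains the image of the guard of $\tau$, which is function-free and contains all of $\vec u\theta$.

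The last statement follows by induction on derivations, since there are finitely many anchored rules up to renaming. ∎

### 5.2 Correctness

**Lemma 5.4 (Soundness).** *$\mathsf{DGSat}(\Sigma)$ is sound for $\Sigma$.*

*Proof.* Any model of $\mathcal D,\Sigma$ expands to a model of $\Sigma_{\mathsf{sk}}$: interpret each $R_i$ by $\eta_i$, and let the Skolem functions choose witnesses. Since (D-EVOLVE) is a resolution step, the expansion satisfies $\mathsf{DGSat}(\Sigma)$. Expanding does not change the truth value of $Q$. ∎

For completeness, we must allow for distinct head atoms that have the same ground instance.

**Example 5.5.** Resolving $R(x_1,x_2)\to S(x_1,x_2,f(x_1,x_2))$ with $S(z_1,z_2,z_3)\to P(z_1,z_3)\vee P(z_2,z_3)$ gives

$$R(x_1,x_2)\to P(x_1,f(x_1,x_2))\vee P(x_2,f(x_1,x_2)).$$

On the fact $R(c,c)$, both head atoms become $P(c,f(c,c))$. Resolving on one of them need not remove this fact from the instantiated head, and there is no factoring rule to merge them.

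We therefore make the maximal choice among sets of templates, where the two atoms remain distinct.

**Proposition 5.6.** *$\mathsf{DGSat}(\Sigma)$ has the extension property for $\mathsf{SHNF}(\Sigma)$.*

*Proof.* Let $M\models\mathsf{DGSat}(\Sigma)$ be finite, and let $h$ be a trigger in $M$ for a rule of $\mathsf{SHNF}(\Sigma)$. If the rule is full, take $M'=M$. Otherwise let $\rho$ be its Skolemisation, put $\vec c=\vec xh$, and let $\mathcal T$ be the finite set of functional templates of $\rho$. The ground terms $f(\vec c)$ will be the new elements. We treat them as terms during the proof and replace them by fresh constants at the end.

*The construction.* A *match* is a triple $(\tau,\vec u,g)$, where $\tau\in\mathsf{DGSat}_\exists(\Sigma)$ is anchored at $(\rho,\vec u)$ and $g$ is a substitution on $\vec u$ with $\vec ug=\vec c$. For $N\subseteq\mathcal T$, call a head atom $H$ of the match *$N$-blocked* if

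$$H\text{ is function-free and }Hg\notin M,\qquad\text{or}\qquad H\in N[\vec u].$$

Call $N$ *admissible* if no match has its body mapped into $M$ and all its head atoms $N$-blocked. The empty set is admissible, since an offending match would be a full rule violated by $M$. Choose an inclusion-maximal admissible $N$, write "blocked" for "$N$-blocked", and put

$$M'=M\cup(\mathcal T\setminus N)[\vec c].$$

This is a finite conservative extension of $M$. We record two properties.

1. *In any match, a head atom $H$ with $Hg\notin M'$ is blocked.* This is immediate if $H$ is function-free. Otherwise $H=A[\vec u]$ for some $A\in\mathcal T$, and $A[\vec c]=Hg\notin M'$ forces $A\in N$.

2. *For each $A\in\mathcal T\setminus N$, there is a match $(\beta\to\eta,\vec u,g)$ with $\beta g\subseteq M$ and $A[\vec u]\in\eta$ whose other head atoms are all blocked.* Take a match showing that $N\cup\{A\}$ is not admissible. Its head atoms other than $A[\vec u]$ are blocked. The atom $A[\vec u]$ must occur in its head, because $N$ is admissible.

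By admissibility, the match $(\rho,\vec x,h)$ has a head atom that is not blocked. By property 1, the given trigger is satisfied in $M'$.

*The verification.* It remains to show $M'\models\mathsf{DGSat}(\Sigma)$. A *violation* consists of a rule $\tau'=\beta'\to\eta'$ of $\mathsf{DGSat}_\exists(\Sigma)$ and a substitution $g'$ with $\beta'g'\subseteq M'$, such that

- (i) $\tau'$ is full and $\eta'g'\cap M'=\emptyset$, or
- (ii) $(\tau',\vec v,g')$ is a match, for some $\vec v$, whose head atoms are all blocked.

It suffices to show that there is no violation. Suppose there is one, and choose it so that the number $k$ of body atoms mapped outside $M$ is least. Then $k>0$: in case (i) because $M\models\mathsf{DGSat}(\Sigma)$, and in case (ii) because $N$ is admissible.

We select $B'\in\beta'$ with $B'g'\notin M$. In case (i), $g'$ sends some variable to a Skolem term, so we can take a guard. In case (ii), we take any such atom, and it is functional because $\vec vg'=\vec c$. In either case, $B'g'=A[\vec c]$ for some $A\in\mathcal T\setminus N$.

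Let $(\tau,\vec u,g)$, with $\tau=\beta\to\eta$, be the match that property 2 gives for $A$, renamed apart from $\tau'$. Put $H=A[\vec u]$. The rule $\tau$ is non-full, since $\beta g\subseteq M$ and $H$ is functional. As $Hg=B'g'$, we have $g\cup g'=\theta\delta$ for an mgu $\theta$ of $H$ and $B'$. Thus (D-EVOLVE) derives a rule $\tau''$, and $(\tau'',\vec u\theta,\delta)$ is a match by Lemma 5.3. All its head atoms are blocked:

- The atoms of $\eta\setminus\{H\}$ are blocked, and they remain so under $\theta$. A function-free one stays function-free, since $\vec u\theta$ consists of variables, and it keeps its ground image. One in $N[\vec u]$ is sent into $N[\vec u\theta]$.
- In case (ii), the same reasoning applies to $\eta'$, since $\vec v\theta=\vec u\theta$.
- In case (i), the atoms of $\eta'\theta$ are blocked by property 1, since $\eta'\theta\delta=\eta'g'$ is disjoint from $M'$.

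Finally, the body of $\tau''$ is $\beta\theta\cup(\beta'\setminus\{B'\})\theta$. The substitution $\delta$ maps the first part into $M$. It maps the second part into $M'$, with at most $k-1$ atoms landing outside $M$. So $\tau''$ and $\delta$ form a violation of type (ii), contradicting the minimality of $k$. ∎

### 5.3 Complexity Analysis

**Theorem 5.7.** *For every finite set $\Sigma$ of DisGTGDs, $\mathsf{DGSat}(\Sigma)$ is an atomic rewriting of $\Sigma$. It yields a decision procedure for the Quantifier-Free Query Answering Problem that runs in coNP, hence in EXPTIME, for fixed $\Sigma$, and in 2EXPTIME in general.*

*Proof.* Finiteness and soundness are Lemmas 5.3 and 5.4. Propositions 3.2 and 5.6 give completeness for $\mathsf{SHNF}(\Sigma)$. Since $\mathsf{SHNF}(\Sigma)\models\Sigma$, completeness for $\Sigma$ follows.

Let $\Sigma_{\mathsf{sk}}$ have $n$ relation symbols of arity at most $a$. Let $w$ be the largest total number of variables and Skolem symbols in one of its rules. These parameters are at most linear in the size of $\Sigma$. Up to renaming, there are at most $|\Sigma|\,w^w$ anchors, and each allows at most $s=nw^a$ atoms. By Lemma 5.3,

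$$|\mathsf{DGSat}_\exists(\Sigma)|\le|\Sigma_{\mathsf{sk}}|+|\Sigma|\,w^w\,2^{2s}.$$

Each ordered pair of rules admits at most $s^2$ inferences, so the closure can be computed in doubly exponential time. Its full rules are guarded, and Lemma 2.3 gives the bounds. ∎

## 6 Comparison with the Earlier Proofs

The proof of Kappelmann (2019) starts from the completeness of the chase and of the disjunctive chase. It equips chase proofs with tree decompositions and converts them into one-pass form. It then lifts a simulation property through these trees, and finally verifies that property for each algorithm. Benedikt et al. (2022) develop this approach further for GTGDs, with the derived rules serving as shortcuts for parts of a one-pass chase.

The need for normalisation arises because a fact derived deep in the chase may concern old elements, and so enable rules in subtrees that have already been built. In our construction, no step adds a fact over old elements, and nothing has to be replayed. Proposition 3.2 takes the place of the normalisation and lifting arguments for both languages. Propositions 4.4 and 5.6 then each examine a single inference.

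The connection with the tree-like model property, which motivated the original proof, is preserved. Each extension step uses one bag of at most $w$ elements. The old elements of this bag all occur in one existing fact, the image of a guard. Attaching the bag to the one in which that fact was created gives a tree decomposition of $M_\infty$ with root $\mathsf{consts}(M_0)$.

The resolution procedures for the guarded fragment (Ganzinger and de Nivelle, 1999; de Nivelle and de Rijke, 2003) handle a larger language. Their completeness rests on general results about refinements of resolution with factoring. Proposition 5.6 needs no ordering on terms or clauses, and it applies directly to the calculus without factoring.

## 7 Conclusion

### 7.1 Related Work

The two algorithms, their normal forms and the theorems reproved here are due to Kappelmann (2019). The coNP bound is the usual one for a fixed disjunctive Datalog program. Lemmas 4.2 and 5.3 adapt his termination arguments. Anchored rules are also closely related to the covering, strongly compatible clauses of Zheng and Schmidt (2022).

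Three earlier ideas underlie the completeness proof.

- Bárány et al. (2018) prove Datalog rewritability for GTGDs by extending a saturated instance without adding facts over its elements. Their rewriting uses the entailed full guarded rules, and their extension attaches entire chases. Definition 3.1 is a one-step form of this idea, which can be checked against a particular calculus and allows disjunction.
- Eiter et al. (2012) build models for Horn-$\mathcal{SHIQ}$ by applying maximal derived existential axioms to a model of a Datalog program. Proposition 4.4 carries this choice over to (EVOLVE).
- Choosing a minimal model of the positive clauses, and then a false clause with the fewest negative literals, is the classical argument for positive resolution (Robinson, 1965b). Proposition 5.6 applies it to one trigger at a time. Working with templates in place of ground atoms is what removes the need for factoring.

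### 7.2 Summary and Future Work

We proved both saturations correct by showing that their finite models can be extended one trigger at a time. The one-pass theorem and the preliminary "simple saturation" of Kappelmann (2019) are neither used nor reproved. It would be interesting to know whether the same argument extends to rules with equality, or to saturations that delete subsumed rules.

## Bibliography

V. Bárány, M. Benedikt and B. ten Cate (2018). Some model theory of guarded negation. *Journal of Symbolic Logic* 83(4). arXiv:2005.06299.

M. Benedikt, M. Buron, S. Germano, K. Kappelmann and B. Motik (2022). Rewriting the infinite chase. *Proceedings of the VLDB Endowment* 15(11), 3045–3057.

A. Calì, G. Gottlob and M. Kifer (2013). Taming the infinite chase: query answering under expressive relational constraints. *Journal of Artificial Intelligence Research* 48, 115–174.

H. de Nivelle and M. de Rijke (2003). Deciding the guarded fragments by resolution. *Journal of Symbolic Computation* 35(1), 21–58.

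T. Eiter, M. Ortiz, M. Šimkus, T.-K. Tran and G. Xiao (2012). Query rewriting for Horn-SHIQ plus rules. In *Proceedings of AAAI*.

H. Ganzinger and H. de Nivelle (1999). A superposition decision procedure for the guarded fragment with equality. In *Proceedings of LICS*.

U. Hustadt, B. Motik and U. Sattler (2007). Reasoning in description logics by a reduction to disjunctive Datalog. *Journal of Automated Reasoning* 39(3), 351–384.

K. Kappelmann (2019). *Decision Procedures for Guarded Logics*. MSc thesis, University of Oxford, 2018. arXiv:1911.03679.

M. S. Paterson and M. N. Wegman (1976). Linear unification. In *Proceedings of STOC*.

J. A. Robinson (1965a). A machine-oriented logic based on the resolution principle. *Journal of the ACM* 12(1), 23–41.

J. A. Robinson (1965b). Automatic deduction with hyper-resolution. *International Journal of Computer Mathematics* 1, 227–234.

S. Zheng and R. A. Schmidt (2022). Saturation-based Boolean conjunctive query answering and rewriting for the guarded quantification fragments. arXiv:2208.05365.
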